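# STACKED ERRORS: HOW MANY RECURSIONS DOES CURVATURE TRANSFER NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Curvature transfer trains a personalized model alongside two population references. The existing proof of its convergence rate imports a rate for each reference, inserts both into a recursion for the client, and unrolls that recursion at two polynomial orders. We show that one recursion is enough. When the squared reference errors receive a weight proportional to the step size, the three errors contract together. One expansion of a square and a short induction then give the rate, without any auxiliary convergence result. Under the original assumptions and step sizes, the resulting bound has explicit constants, no logarithmic factors, and twice the original exponent in the transient. It also retains a rapidly decaying reference-initialization term that the original statement omits. This term does not affect the rate, and an example shows that a bound valid at every round cannot drop it.

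## 1 INTRODUCTION

In personalized federated learning, each client solves its own problem and draws on the population to solve it faster (Chayti et al., 2021; Zhang & Azizan, 2026). The method CC-PCL of Anonymous (2027), a paper we cite as [CT], does this with a control variate built from two population references and estimates of two client-specific moments. Theorem 1 of [CT] bounds the mean-squared error of client $i$, among $n$ clients, by

$$D_t^i\le \tilde O\Big(\frac{\kappa^2}{t}\big[\Delta_i+\zeta_i^{\max}(t)\big]\Big)+\tilde O\Big(\frac{\kappa^4}{nt^2}\Big)+\Big(\frac{2t_0}{t+t_0}\Big)^{c/2}D_{t_0}^i. \tag{1}$$

Here $\kappa$ is a condition number, $\Delta_i$ is the mismatch between client and references, $\zeta_i^{\max}$ measures moment-estimation error, and $c,t_0$ specify the step size.

The obstacle to proving (1) is that the references are still being learned while the client uses them. The proof in [CT], the only one we know of, handles this in stages. It first obtains a rate for each reference from a result of Zhang & Azizan (2026). It then derives a client recursion driven by those rates. Finally, it proves an unrolling lemma by estimating products and power sums, and applies it at two orders, one of which has a logarithmic boundary case. This suggests a question: *must the references be shown to converge before the client can be analyzed?*

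They need not be. Apart from a bias controlled by the moment estimates, the references reach the client only through its noise. With step size $\alpha$, a squared reference error $R$ therefore costs the client order $\alpha^2R$ per round. In the same round, $R$ contracts by order $\alpha R$. If $R$ carries a weight of order $\alpha$, its contraction pays for its cost. Weighted potentials of this kind are familiar from variance reduction (Gorbunov et al., 2020), and Appendix B identifies the ideas we borrow. The paper makes three contributions.

- We prove the rate (1) from a single recursion. The full argument is identity (4) together with Appendices C.1–C.3.
- We remove the logarithmic factors, give explicit constants, and raise the transient exponent from $c/2$ to $c$.
- We settle how (1) depends on the starting references. As a rate in $t$, it holds for every initialization. As an inequality for all $t\ge t_0$, it holds whenever the reference estimate used in [CT] is valid, and it is false in general.

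## 2 PROBLEM FORMULATION

**Clients and references:** We use the setting of [CT]. In round $t$, client $j$ draws $s_t^j\sim\mu_j$, independently across clients and rounds. The shared maps $A(s),\Phi(s)\in\mathbb R^{d\times d}$ have means $H_j,F_j$ under $\mu_j$. Client $j$ has objective parameter $\theta_j^\star$, and its solution satisfies $H_jx_j^\star=F_j\theta_j^\star$. Let $H_0,F_0$ be the averages of $H_j,F_j$ over clients. The reference solutions are defined by

$$H_0\bar x^\star=F_0\bar\theta^\star=\frac1n\sum_jF_j\theta_j^\star .$$

**The CC-PCL iteration:** Let $\mathcal F_t$ denote the history before round $t$, and let $\widehat H_t^i,\widehat F_t^i$ be any $\mathcal F_t$-measurable estimates of $H_i,F_i$. From arbitrary starting points, the client updates

$$x_{t+1}^i=x_t^i-\alpha_t\Big[A(s_t^i)(x_t^i-\bar x_t)-\Phi(s_t^i)(\theta_i^\star-\bar\theta_t)+\widehat H_t^i\bar x_t-\widehat F_t^i\bar\theta_t\Big], \tag{2}$$

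and the server updates

$$\begin{aligned}\bar x_{t+1}&=\Pi_{2G_x}\Big[\bar x_t-\frac{\alpha_t}{n}\sum_j\big(A(s_t^j)\bar x_t-\Phi(s_t^j)\theta_j^\star\big)\Big],\\ \bar\theta_{t+1}&=\Pi_{2G_b}\Big[\bar\theta_t-\frac{\alpha_t}{n}\sum_j\Phi(s_t^j)(\bar\theta_t-\theta_j^\star)\Big].\end{aligned} \tag{3}$$

Here $\Pi_r$ projects onto the centered ball of radius $r$, and $G_x,G_b$ bound the solution norms as in Assumption 1 below. The client and reference errors are

$$D_t^i:=\mathbb E\|x_t^i-x_i^\star\|^2,\qquad R_t:=\mathbb E\|\bar x_t-\bar x^\star\|^2+\mathbb E\|\bar\theta_t-\bar\theta^\star\|^2 .$$

## 3 STACKED ERRORS

Fix a client $i$ and a positive, nonincreasing sequence of weights $w_t$. Define

$$z_t:=\big(x_t^i-x_i^\star,\ \sqrt{w_t}\,(\bar x_t-\bar x^\star),\ \sqrt{w_t}\,(\bar\theta_t-\bar\theta^\star)\big),\qquad W_t:=\mathbb E\|z_t\|^2=D_t^i+w_tR_t .$$

**One linear iteration:** Let $z_t^+$ be this vector after the round-$t$ updates, but before the references are projected and the weight is lowered. The balls contain the reference solutions, so neither operation increases the norm. Hence $\|z_{t+1}\|\le\|z_t^+\|$.

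Substituting $A(s_t^j)=H_j+\tilde A_t^j$ and $\Phi(s_t^j)=F_j+\tilde\Phi_t^j$ into (2) and (3) gives

$$z_t^+=(I-\alpha_tM)z_t-\alpha_t(e_t,0,0)-\alpha_t\big(\xi_t,\sqrt{w_t}\,\xi_t^x,\sqrt{w_t}\,\xi_t^\theta\big), \tag{4}$$

where $M:=\operatorname{diag}(H_i,H_0,F_0)$ and

$$\begin{aligned}e_t&:=(\widehat H_t^i-H_i)\bar x_t-(\widehat F_t^i-F_i)\bar\theta_t,& \xi_t^x&:=\tfrac1n\textstyle\sum_j(\tilde A_t^j\bar x_t-\tilde\Phi_t^j\theta_j^\star),\\ \xi_t&:=\tilde A_t^i(x_t^i-\bar x_t)-\tilde\Phi_t^i(\theta_i^\star-\bar\theta_t),& \xi_t^\theta&:=\tfrac1n\textstyle\sum_j\tilde\Phi_t^j(\bar\theta_t-\theta_j^\star).\end{aligned}$$

The bias $e_t$ is $\mathcal F_t$-measurable, and the three noise terms have conditional mean zero. Since $M$ is block diagonal, the drift is the same for every choice of weights. We are therefore free to choose the weights to absorb the noise.

## 4 ANALYSIS

We use parts (i) and (ii) of Assumption 1 in [CT]. Its part (iii), a Frobenius variance bound, is not needed.

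**Assumption 1.** *There are $\lambda>0$, $G_A,G_\Phi>0$, and $G_x,G_b\ge\frac12$ such that, for every client $j$:*

*(i) $\operatorname{sym}(H_j)\succeq\lambda I$ and $\operatorname{sym}(F_0)\succeq\lambda I$.*

*(ii) Almost surely, $\|H_j\|,\|\tilde A_t^j\|\le G_A$ and $\|F_j\|,\|\tilde\Phi_t^j\|\le G_\Phi$. Moreover, $\|x_j^\star\|,\|\bar x^\star\|\le G_x$ and $\|\theta_j^\star\|,\|\bar\theta^\star\|\le G_b$.*

Following [CT], set $\sigma:=2\max\{G_AG_x,G_\Phi G_b\}$, $\kappa:=\sigma/\lambda$, $G^2:=G_x^2+G_b^2$, and

$$\Delta_i:=\frac{G_A^2\|x_i^\star-\bar x^\star\|^2+G_\Phi^2\|\theta_i^\star-\bar\theta^\star\|^2}{\sigma^2},$$

$$\zeta_i(t):=\frac{G^2t}{\sigma^2}\max\big\{\mathbb E\|\widehat H_t^i-H_i\|_F^2,\ \mathbb E\|\widehat F_t^i-F_i\|_F^2\big\},\qquad \zeta_i^{\max}(t):=\max_{1\le\tau\le t}\zeta_i(\tau).$$

The step size is also that of [CT]: $\alpha_t=c/(\lambda(t+t_0))$, with $c\ge4$ and an integer $t_0\ge12c\kappa^2$. As there, the analysis starts at round $t_0$. We put

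$$\eta_t:=\lambda\alpha_t=\frac{c}{t+t_0},\qquad w_t:=12\kappa^2\eta_t,\qquad \rho_t:=\frac{w_t}{w_{t_0}}=\frac{2t_0}{t+t_0}.$$

With this choice, the condition on $t_0$ says exactly that all weights are at most one.

**Proposition 1** (Joint contraction). *Under Assumption 1, for every $t\ge t_0$,*

$$W_{t+1}\le(1-\eta_t)W_t+\eta_t\Big[w_t\big(\Delta_i+\zeta_i(t)\big)+\frac{w_t^2}{n}\Big].$$

Appendix C.2 proves this by squaring (4). The right side is a convex combination of $W_t$ and a quantity that already has the order claimed in (1). Because the weights decrease slowly, an induction turns this into the rate (Appendix C.3).

**Theorem 1** (Rate of CC-PCL). *Under Assumption 1 and the step size above, for every client $i$ and every $t\ge t_0$,*

$$D_t^i\le\underbrace{\frac{24c\,\kappa^2}{t+t_0}\big[\Delta_i+\zeta_i^{\max}(t)\big]}_{\text{mismatch and moment estimation}}+\underbrace{\frac{288c^2\kappa^4}{n(t+t_0)^2}}_{\text{reference noise}}+\underbrace{\rho_t^{\,c}\big(D_{t_0}^i+w_{t_0}R_{t_0}\big)}_{\text{initialization}}. \tag{5}$$

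The only term of (5) with no counterpart in (1) is $\rho_t^{\,c}w_{t_0}R_{t_0}$. It decays at least as fast as $t^{-4}$, so the reference-noise term absorbs it. The next statement makes this explicit.

**Corollary 1** (Theorem 1 of [CT]). *Let $K:=nR_{t_0}/w_{t_0}$, which is at most $3G^2nt_0/(2c\kappa^2)$. For every $t\ge t_0$,*

$$D_t^i\le\frac{24c\,\kappa^2}{t}\big[\Delta_i+\zeta_i^{\max}(t)\big]+\big(2+K\rho_t^{\,c-2}\big)\frac{144c^2\kappa^4}{nt^2}+\rho_t^{\,c/2}D_{t_0}^i. \tag{6}$$

(a) Arbitrary initialization: *Once $t\ge\max\{t_0,\,2t_0K^{1/(c-2)}\}$, the factor in parentheses is at most $3$. Thus (1) holds with no logarithms and with constants depending only on $c$.*

(b) All rounds: *If $R_{t_0}\le2C_0\kappa^2(1+\ln t_0)/(nt_0)$ for a numerical constant $C_0$, then (1) holds for every $t\ge t_0$.*

Appendix C.4 contains the substitution. The proof in [CT] uses the estimate in (b) at every round, through its Lemma 1. Part (b) therefore covers every instance in which that proof is valid, and part (a) gives the rate in all instances.

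## 5 WHEN CAN THE REFERENCE TRANSIENT BE DROPPED?

One might hope to prove (1) for all $t\ge t_0$ and all initializations, with only numerical constants and logarithms hidden. That statement is false, even for identical clients using the pooled estimator of [CT].

**Proposition 2** (Reference initialization matters). *Fix $c\ge4$ and an integer $t_0\ge192c$, and let $p:=12c+2$. There are a client model satisfying Assumption 1 of [CT] with $\kappa=4$, starting points inside the projection balls, and a constant $a>0$ with the following property. For every $n$, a population of $n$ such clients using pooled running means satisfies*

$$\Delta_i=0,\qquad \zeta_i^{\max}(t)=\frac1{32n},\qquad D_{t_0}^i=0,\qquad D_t^i\ge a\,t^{-p}\quad\text{for all }t>t_0 .$$

The construction appears in Appendix C.5. For this model the right side of (1) is $\tilde O(1/(nt))$, whereas $ntD_t^i\ge a\,n^{1/p}$ whenever $t_0<t\le n^{1/p}$. A waiting time that grows as some power of $n$, as in Corollary 1(a), is therefore unavoidable.

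The discrepancy comes from Lemma 1 of [CT], which bounds the entire reference error by a multiple of $1/n$. Averaging over clients reduces the noise in the references, but it does not reduce their initial error.

## 6 DISCUSSION AND CONCLUSION

The rate of curvature transfer follows from treating the client and its references as one linear iteration. Table 1 shows which parts of the earlier proof this removes.

Table 1: Steps in the two proofs.

| Task | Proof in [CT] | Present proof |
|---|---|---|
| Bias and noise bounds | Proposition 2 and the first claim of Proposition 3 | The same elementary bounds, derived inline |
| Reference rates | Lemma 1, imported for each reference | Not needed |
| One-step estimate | Lemma 2, for the client alone | Proposition 1, for all three iterates |
| Solving the recursion | Lemma 3, with power sums, two orders, and a boundary case | One induction, with no sums |

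The weight also explains the form of the bound. Since $w_t$ has order $\kappa^2/t$, errors entering the client block appear at order $w_t$. Reference noise enters blocks that already carry the weight $w_t$, and it is averaged over clients. It therefore appears at order $w_t^2/n$, which is $\kappa^4/(nt^2)$.

Our scope is that of the original theorem: square $\Phi$, moment estimates formed from past samples, and no collaboration gate. The bounds on $\zeta$ that [CT] derives for particular estimators are separate from that theorem and can be inserted into (5), or its client average in Remark 1, unchanged.

## A NOTATION

Table 2: Notation added to that of [CT].

| Symbol | Meaning |
|---|---|
| $\eta_t,\ w_t,\ \rho_t$ | normalized step, reference weight, and $w_t/w_{t_0}$ |
| $R_t$ | total mean-squared error of the references |
| $z_t,\ W_t,\ M$ | stacked error, its second moment, and its drift matrix |
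| $\xi_t,\ \xi_t^x,\ \xi_t^\theta$ | noise of the client and of the two references |

## B RELATED WORK

**Personalized linear stochastic approximation.** The linear framework and the two reference iterations come from Zhang & Azizan (2026), who analyze them running concurrently with an importance-weighted client update. The algorithm (2), the form of the rate, and the split of the client update into drift, bias, and noise are due to [CT]. Labbi et al. (2026) study a different personalized method using a weighted sum of consensus and disagreement errors.

**Weighted potentials.** The closest precedent for $W_t$ is Theorem 4.1 of Gorbunov et al. (2020), which adds a step-size-dependent multiple of a control-variate error to the squared distance from the solution. Their theorem treats unbiased gradients and constant steps, whereas (2) has a bias and decreasing steps. Doan (2020) uses a decreasing weight to combine the errors of a two-time-scale iteration. We adapt this device to CC-PCL. Here the block-diagonal drift lets a single expansion replace separate recursions for the components, and the weight $12\kappa^2\eta_t$ produces the $1/(nt^2)$ term under the original step-size condition.

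**Scalar recursions.** Recursions with contraction of order $1/t$ go back to Chung (1954). Subtracting the intended bound and showing that the difference contracts is a known way to solve them; see the proof of Theorem 2.1 in Jiang et al. (2024). Appendix C.3 carries out this step directly.

## C PROOFS

### C.1 CONVENTIONS

We may assume that $D_{t_0}^i$ and the relevant values of $\zeta_i$ are finite, since otherwise there is nothing to prove. From $G_x,G_b\ge\frac12$ we get $G_A,G_\Phi\le\sigma$. Hence $\operatorname{sym}(M)\succeq\lambda I$, $\|M\|\le\sigma$, and $\kappa\ge1$. For $t\ge t_0$, projection gives $\|\bar x_t\|\le2G_x$ and $\|\bar\theta_t\|\le2G_b$, and the definitions give

$$\eta_t\le w_t\le1,\qquad \alpha_t^2\sigma^2=\frac{\eta_tw_t}{12},\qquad \frac1t\le\frac{\eta_t}{2},\qquad 1-\frac{\eta_t}{c}\le\frac{w_{t+1}}{w_t}\le1. \tag{7}$$

### C.2 PROOF OF PROPOSITION 1

*Proof.* We omit the subscript $t$ and use (7) throughout. The noise in (4) is conditionally centered, so

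$$W_{t+1}\le\mathbb E\|(I-\alpha M)z-\alpha(e,0,0)\|^2+\alpha^2\,\mathbb E\|\xi\|^2+\alpha^2w\,\mathbb E\big(\|\xi^x\|^2+\|\xi^\theta\|^2\big).$$

*Mean term.* The bounds on $M$ give

$$\|(I-\alpha M)z\|^2\le(1-2\eta+\alpha^2\sigma^2)\|z\|^2\le\big(1-\tfrac{23}{12}\eta\big)\|z\|^2 .$$

The projection radii give

$$\mathbb E\|e\|^2\le8G_x^2\,\mathbb E\|\widehat H^i-H_i\|_F^2+8G_b^2\,\mathbb E\|\widehat F^i-F_i\|_F^2\le\frac{8\sigma^2\zeta_i(t)}{t}\le4\eta\sigma^2\zeta_i(t). \tag{8}$$

Since $\eta\le1$, Young's inequality yields $\|u-v\|^2\le(1+\frac\eta2)\|u\|^2+\frac3\eta\|v\|^2$. The mean term is therefore at most

$$\big(1-\tfrac{17}{12}\eta\big)W+\eta w\,\zeta_i(t). \tag{9}$$

*Client noise.* By the triangle inequality,

$$\|\xi\|\le G_A\big(\|x^i-x_i^\star\|+\|x_i^\star-\bar x^\star\|+\|\bar x^\star-\bar x\|\big)+G_\Phi\big(\|\theta_i^\star-\bar\theta^\star\|+\|\bar\theta^\star-\bar\theta\|\big).$$

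Cauchy–Schwarz on these five terms gives $\mathbb E\|\xi\|^2\le5\sigma^2(D^i+R+\Delta_i)$. Because $w\le1$,

$$\alpha^2\,\mathbb E\|\xi\|^2\le\tfrac5{12}\eta w\,(D^i+R+\Delta_i)\le\tfrac5{12}\eta\,(W+w\Delta_i). \tag{10}$$

*Reference noise.* Given $\mathcal F_t$, each of $\xi^x$ and $\xi^\theta$ is an average of $n$ independent centered vectors. These vectors have norm at most $2G_AG_x+G_\Phi G_b$ and $3G_\Phi G_b$, respectively, and both bounds are at most $\frac32\sigma$. The last term is thus at most

$$\alpha^2w\cdot\frac{9\sigma^2}{2n}=\frac38\cdot\frac{\eta w^2}{n}. \tag{11}$$

Adding (9), (10), and (11) proves the claim. □

### C.3 PROOF OF THEOREM 1

*Proof.* Fix $T\ge t_0$ and let $B_t:=w_t\big(\Delta_i+\zeta_i^{\max}(T)\big)+w_t^2/n$. By (7) and $c\ge4$,

$$B_{t+1}\ge(1-\eta_t/c)^2B_t\ge(1-\eta_t/2)B_t .$$

For $t_0\le t<T$, Proposition 1 then gives

$$W_{t+1}-2B_{t+1}\le(1-\eta_t)W_t+\eta_tB_t-(2-\eta_t)B_t=(1-\eta_t)(W_t-2B_t).$$

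By Bernoulli's inequality and (7), $0\le1-\eta_t\le(1-\eta_t/c)^c\le(w_{t+1}/w_t)^c$. Iterating, we obtain

$$D_T^i\le W_T\le2B_T+W_{t_0}\prod_{t=t_0}^{T-1}(1-\eta_t)\le2B_T+\rho_T^{\,c}\,W_{t_0}.$$

Since $w_T=12c\kappa^2/(T+t_0)$, this is (5). □

**Remark 1** (Client averages). Define $\zeta_{\rm avg}$ as in [CT], by averaging each of the two moment errors over clients before taking their maximum. Averaging the first inequality of (8) over $i$ bounds the mean of $\mathbb E\|e\|^2$ by $4\eta\sigma^2\zeta_{\rm avg}(t)$. All later estimates are linear in $W$, $\Delta_i$, and $\mathbb E\|e\|^2$. Hence (5) and (6) also hold for the client averages of $D_t^i$ and $\Delta_i$, with $\zeta_{\rm avg}^{\max}$ in place of $\zeta_i^{\max}$. This gives the client-averaged rate of [CT].

### C.4 PROOF OF COROLLARY 1

*Proof.* Projection gives $R_{t_0}\le9G^2$, and $w_{t_0}=6c\kappa^2/t_0$. This proves the bound on $K$. Since $w_t=\rho_tw_{t_0}$,

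$$\rho_t^{\,c}w_{t_0}R_{t_0}=K\rho_t^{\,c-2}\,\frac{w_t^2}{n}.$$

Inserting this into (5), with $w_t\le12c\kappa^2/t$ and $\rho_t\le1$, proves (6). In case (a), $\rho_t\le2t_0/t$ gives $K\rho_t^{\,c-2}\le1$. In case (b), $K\le C_0(1+\ln t_0)/(3c)\le C_0(1+\ln t)/(3c)$, which is a logarithmic factor. □

### C.5 PROOF OF PROPOSITION 2

*Proof.* The initial reference error will advance by one coordinate per round and first meet the noise at round $t_0$.

*Construction.* Let $v_0,\dots,v_{t_0}$ be the standard basis of $\mathbb R^{t_0+1}$. Define $Sv_k:=v_{k+1}$ for $k<t_0$, $Sv_{t_0}:=0$, and $N:=v_{t_0}v_{t_0}^\top$. Every client draws a uniform sign $s\in\{-1,1\}$, and

$$A(s)=I,\qquad\Phi(s)=3I-S+sN,\qquad\theta_j^\star=0 .$$

All solutions vanish, so $\Delta_i=0$. Assumption 1 holds with $\lambda=G_A=1$, $G_\Phi=4$, and $G_x=G_b=\frac12$, and the Frobenius variance condition of [CT] holds with $V=1$. Thus $\sigma=\kappa=4$, and $t_0$ is admissible.

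Start from $x_0^i=\bar x_0=0$ and $\bar\theta_0=v_0$. The pooled estimates are $\widehat H_t^i=I$ and $\widehat F_t^i=3I-S+\hat s_tN$, where $\hat s_t$ is the mean of the $nt$ past signs and $\hat s_0:=0$. Since $\mathbb E\hat s_t^2=1/(nt)$, we have $\zeta_i(t)=1/(32n)$.

*Dynamics.* Let $\bar s_t$ be the mean of the signs in round $t$. The updates become

$$\bar\theta_{t+1}=\big[(1-3\alpha_t)I+\alpha_tS-\alpha_t\bar s_tN\big]\bar\theta_t,\qquad x_{t+1}^i=(1-\alpha_t)x_t^i-\alpha_t(s_t^i-\hat s_t)N\bar\theta_t .$$

The projection never acts, because $\alpha_t\le1/192$ and the matrix in brackets has norm at most $1-\alpha_t$. By induction, $\bar\theta_t\in\operatorname{span}(v_0,\dots,v_t)$ for $t\le t_0$. Therefore $N\bar\theta_t=0$ for $t<t_0$, and $D_{t_0}^i=0$.

*Lower bound.* The mean reference satisfies $\mathbb E\bar\theta_{t+1}=[(1-3\alpha_t)I+\alpha_tS]\,\mathbb E\bar\theta_t$, so its entries are nonnegative and independent of $n$. Its last entry $m_t$ obeys

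$$m_{t_0}=\prod_{\tau<t_0}\alpha_\tau>0,\qquad m_{t+1}\ge(1-3\alpha_t)m_t\ge\exp(-6\alpha_t)\,m_t .$$

For $t\ge t_0$ we have $\sum_{\tau=t_0}^{t-1}\alpha_\tau\le c\ln t$, and hence $m_t\ge m_{t_0}t^{-6c}$. Keeping only the variance contributed by the fresh sign $s_t^i$, and using $\alpha_t\ge1/t$, gives

$$D_{t+1}^i\ge\alpha_t^2\,\mathbb E\|N\bar\theta_t\|^2\ge\alpha_t^2m_t^2\ge m_{t_0}^2\,(t+1)^{-12c-2}.$$

The claim follows with $a:=m_{t_0}^2$. □
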